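# α-WEDS: FDR-controlled feature screening under unrestricted censoring, with a sharp threshold for sure screening

Claude

*Autonomous unpublished manuscript*

## Abstract

Genome-wide survival studies need screening procedures that keep every prognostic feature and make few false discoveries. Urmi, Ke and Bandyopadhyay stated such a guarantee under two restrictions: censoring must not depend on null features, and the false discovery rate (FDR) level $\alpha$ must be at least $1/s$, where $s$ is the number of active features. We remove both. Given the feature distribution, our procedure controls the FDR in finite samples, at every level and under every censoring mechanism, and it keeps their sure screening rate in their setting. We also determine which features can be screened. A feature that violates an explicit envelope inequality is selected with probability tending to one. A feature that satisfies it is selected with probability at most $(s+1)\alpha$, at every sample size, by any procedure that is valid under conditionally independent censoring. For ultrahigh dimensional Gaussian features and proportional hazards, we find the boundary with its constant. With one active feature and censoring hazard $c$, the critical coefficient is $\operatorname{arsinh}(c/2)/\sqrt{2\log n}$.

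**Keywords** e-values; FDR control; feature screening; informative censoring; knockoffs; sharp threshold

## 1 Introduction

Sequencing studies of cancer record tens of thousands of features on a few hundred patients, many of whom leave the study before their survival time is seen. Screening should reduce these features to a list that contains the prognostic ones and little else. The reasons for leaving are seldom known. A gene that predicts only withdrawal can therefore be mistaken for one that predicts death.

For uncensored outcomes, Liu et al. [11] combined model-free screening with knockoffs [3, 4]. They obtained FDR control and sure screening together when $\alpha\ge 1/s$. Urmi, Ke and Bandyopadhyay [19] carried this to censored data with their α-KIDS procedure. Their main theorem (Section 2.5 of [19]) assumes exact knockoffs and conditions on the success of a preliminary screen. It asserts that the FDR is at most $\alpha$, and that signals of size $n^{-\gamma}$, $\gamma<1/2$, are all retained with high probability when $\alpha\ge1/s$. The theorem concerns the censored outcome. It transfers to the survival time through an assumption that excludes censoring driven by null features.

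For complete data, the restriction on $\alpha$ can be lifted by conditional calibration [12], and recent screening work gives asymptotic FDR control without knockoffs [6]. The restriction on censoring has remained. Knockoffs for the Cox model need it too [10]. Zhang, Li and Weng [21] allow conditionally independent censoring, but they assume the Cox model and their guarantee is asymptotic. They note that valid knockoff methods are still lacking when censoring depends on null predictors.

In this paper we settle the model-free form of that problem for a known feature distribution. First, we control the FDR in finite samples with no assumption on censoring, and we give sure screening bounds at every level (Theorem 1). These contain the guarantee of [19] (Corollary 2). Second, we give a condition for sure screening that is both necessary and sufficient at small levels. It is necessary even if validity is required only under conditionally independent censoring (Theorem 2). Third, we derive a sharp signal threshold under proportional hazards (Theorem 3).

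Several ingredients are borrowed. Worst-case treatment of censoring goes back to Peterson [15]. Our envelope inequality is a conditional, time-indexed version of Pearl's instrumental inequality [14] and Kitagawa's integrated envelope [9]. We use the e-BH rule of Wang and Ramdas [20], products of model-X bets as in [7, 17], and the reduction of conditional moment inequalities to boxes [1]. The impossibility proof follows the hardness results for conditional independence testing [18, 2]; see [5] for a related result on predicting survival times.

Section 2 presents the method and its guarantees. Section 3 gives analytic examples, Section 4 treats the Cox model, and Section 5 discusses limitations. Proofs are in the Supplementary Materials.

## 2 Statistical Methods

### 2.1 Assumptions and the Envelope Inequality

Let $T\in[0,\infty]$ be the survival time. Let $\mathbf X\in\mathbb R^p$ have a known law $P_X$, and write $Q_j(\cdot|\mathbf x_{-j})$ for the law of $X_j$ given $\mathbf X_{-j}=\mathbf x_{-j}$.

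We distinguish two censoring times. The first, $C$, is censoring that the analyst trusts, such as the end of the study. It satisfies the condition of [19],
$$C\perp\!\!\!\perp \mathbf X\mid(\mathbf X_{\mathcal A_T},T),\qquad\text{where } T\perp\!\!\!\perp\mathbf X\mid \mathbf X_{\mathcal A_T}. \tag{1}$$
Put $Y=\min\{T,C\}$, $\delta=I\{T\le C\}$ and $Z=(Y,\delta)$.

The second is a *dropout time* $D\in[0,\infty]$, about which nothing is assumed. A subject drops out if $D\le Y$ and $D<\infty$. Let $\zeta=0$ for a dropout and $\zeta=1$ otherwise. For $n$ i.i.d. subjects we observe $\mathbf X$, the exit time $Y^\circ=\min\{Y,D\}$, the indicator $\zeta$, and also $\delta$ if $\zeta=1$. Thus $Z$ lies in the observed set
$$O=\{Z\}\ \text{ if }\zeta=1,\qquad O=[D,\infty]\times\{0,1\}\ \text{ if }\zeta=0 .$$
A *completion* of an observed-data law is a law of $(\mathbf X,Z,D)$ that generates it.

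Feature $j$ is *null* if $Z\perp\!\!\!\perp X_j\mid\mathbf X_{-j}$. The other features form the active set $\mathcal A$, and
$$\mathrm{FDR}=E\big[\,|\widehat{\mathcal A}\setminus\mathcal A|\,/\,(|\widehat{\mathcal A}|\vee1)\big].$$
Every set $\mathcal A'$ with $Z\perp\!\!\!\perp\mathbf X\mid\mathbf X_{\mathcal A'}$ contains $\mathcal A$. In particular, (1) gives $\mathcal A\subseteq\mathcal A_T$, so this FDR bounds the FDR for the survival time.

The case $D\equiv\infty$ is the setting of [19]. In the case $C\equiv\infty$, all censoring is treated as dropout, condition (1) is void, and $Z$ is the survival time itself.

The next condition is used only to describe which features can be screened. It covers continuous, discrete and mixed times.

**(C1)** On $[0,\infty)\times\{0,1\}$, we have $P(\zeta=1,Z\in dz\mid\mathbf X=\mathbf x)=f(z|\mathbf x)\,\nu(dz)$ for a jointly measurable $f$ and a $\sigma$-finite measure $\nu$.

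Let $f_j^*(z|\mathbf x_{-j})$ be the essential supremum of $f(z|\mathbf x)$ over $x_j\sim Q_j(\cdot|\mathbf x_{-j})$. It is jointly measurable, being a limit of $L^k$ norms. Feature $j$ *satisfies the envelope inequality* if, for almost every $\mathbf x$,
$$\int_{\{y\le t\}}f_j^*(z|\mathbf x_{-j})\,\nu(dz)\ \le\ P(Y^\circ\le t\mid \mathbf X=\mathbf x)\qquad\text{for all }t<\infty. \tag{2}$$
In words, any shortage of events at one value of $x_j$ could be made up by subjects who dropped out earlier.

### 2.2 Utility Measures

**The kernel utility.** Let $\widetilde{\mathbf X}$ be an exact knockoff copy generated from $\mathbf X$ alone. Let $K$ be a continuous real positive definite kernel with $K(x,x)=1$, and let $\phi$ be its feature map into a separable Hilbert space $\mathcal H$. Put $\xi_j=\phi(X_j)-\phi(\widetilde X_j)$.

Let $\mathcal W$ consist of the finite sums $w(y,\delta)=\sum_l v_l\,I\{y\le t_l,\ \delta=s_l\}$ with $t_l\in[0,\infty]$, $s_l\in\{0,1\}$, $v_l\in\mathcal H$ and $\sum_l\|v_l\|\le1$. Define
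$$\Delta_j=\sup_{w\in\mathcal W}E\min_{z\in O}\langle\xi_j,w(z)\rangle,\qquad \widehat\Delta_j=\sup_{w\in\mathcal W}\frac1n\sum_{i=1}^n\min_{z\in O_i}\langle\xi_{ij},w(z)\rangle .$$
Lowering each finite $t_l$ to the nearest exit time, or deleting the term if there is none, cannot decrease the sample objective. Hence $\widehat\Delta_j$ is the value of a finite-dimensional convex program.

This utility controls both knockoff statistics of [19]. Set
$$h_0=\|E\phi(X_j)\|^2,\qquad h_1=E\|E[\phi(X_j)|\delta]\|^2,\qquad h_2=E\|E[\phi(X_j)|Z]\|^2,$$
and define $\tilde h_1,\tilde h_2$ in the same way from $\widetilde X_j$. The population statistics of [19] are
$$W_{j,1}=\frac{h_1-\tilde h_1}{1-h_0},\qquad W_{j,2}=\frac{h_2-h_1}{1-h_1}-\frac{\tilde h_2-\tilde h_1}{1-\tilde h_1}.$$

**(C2)** $1-h_1\ge\sigma>0$. For each value of $\delta$, the functions $E[\phi(X_j)|Z=z]$ and $E[\phi(\widetilde X_j)|Z=z]$ have versions with norm at most 1 and total variation in $y$ at most $L$.

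Condition (C2) makes explicit the kind of regularity used in Lemmas 2 and 3 of [19], which divide by these denominators and Taylor-expand the conditional law in $y$.

**Proposition 1.** *Under (C2),*
$$\Delta_j\ \ge\ \frac{\sigma}{8+4L}\max\{|W_{j,1}|,|W_{j,2}|\}-4P(\zeta=0).$$

**The envelope utility.** A *certificate* $\kappa$ for feature $j$ has three parts, all with rational endpoints:

- a half-open box $B$ that restricts some coordinates of $\mathbf x_{-j}$;
- times $0<t_1<\dots<t_m$, which cut $[0,t_m]\times\{0,1\}$ into cells $S_1,\dots,S_{2m}$ by crossing $[0,t_1],(t_1,t_2],\dots,(t_{m-1},t_m]$ with the value of $\delta$;
- half-open intervals $J_0,J_1,\dots,J_{2m}$ for $x_j$.

Put $\omega=I\{\mathbf X_{-j}\in B\}\min_{0\le l\le 2m}Q_j(J_l|\mathbf X_{-j})$. The score of the certificate is
$$G_j(\kappa)=\omega\left[\zeta\sum_{l=1}^{2m}\frac{I\{Z\in S_l,\ X_j\in J_l\}}{Q_j(J_l|\mathbf X_{-j})}-\frac{I\{Y^\circ\le t_m,\ X_j\in J_0\}}{Q_j(J_0|\mathbf X_{-j})}\right], \tag{3}$$
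with $G_j(\kappa)=0$ when $\omega=0$. The score is observable and lies in $[-1,1]$. When its mean is positive, define the utility
$$\rho_j(\kappa)=\{EG_j(\kappa)\}^2/E|G_j(\kappa)|.$$

**Proposition 2.** *Under (C1), the following are equivalent:*

*(a) feature $j$ satisfies the envelope inequality;*

*(b) feature $j$ is null in some completion of the observed-data law;*

*(c) $EG_j(\kappa)\le0$ for every certificate $\kappa$.*

### 2.3 The Screening Procedure

For integers $r,m,M\ge1$, let $\mathcal K(r,m,M)$ be the set of certificates that restrict at most $r$ coordinates, use $m$ times, and have endpoints in $\{l/M:l\in\mathbb Z,\ |l|\le M^2\}$. It has at most $p^r(2M^2+1)^{2r+5m+2}$ elements. Spread the mass $2^{-r-m}/\{M(M+1)\}$ evenly over it, and let $\pi_j(\kappa)$ be the total mass that $\kappa$ receives. Then $\sum_\kappa\pi_j(\kappa)\le1$, and
$$\log\{1/\pi_j(\kappa)\}\le r\log p+O\{(r+m)\log 2M\}\qquad\text{for }\kappa\in\mathcal K(r,m,M). \tag{4}$$

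Define
$$e_{j,1}=\tfrac14\exp(n\widehat\Delta_j^2/16),\qquad e_{j,2}=\sum_\kappa\pi_j(\kappa)\sum_{k\ge1}2^{-k}\prod_{i=1}^n\{1+2^{-k}G_{ij}(\kappa)\},$$
and let $e_j=(e_{j,1}+e_{j,2})/2$. Let $\hat k$ be the largest $k\ge1$ such that at least $k$ of the $e_j$ are at least $p/(\alpha k)$. Select
$$\widehat{\mathcal A}=\{j:e_j\ge p/(\alpha\hat k)\},$$
and select nothing if there is no such $k$. We call this *w*orst-case *e*-value *d*ual *s*creening, or α-WEDS.

**Theorem 1 (FDR-Controlled Sure Screening).** *The following hold for all $n$, $p$ and $\alpha\in(0,1)$, and for every law of $(\mathbf X,Z,D)$ with $\mathbf X\sim P_X$.*

*(i) $\mathrm{FDR}\le\alpha$.*

*(ii) Let $\mathcal B$ be a nonempty set of features and let $\Delta=\min_{j\in\mathcal B}\Delta_j$. If $n\Delta^2\ge64\log\{8p/(\alpha|\mathcal B|)\}$, then*
$$P(\mathcal B\subseteq\widehat{\mathcal A})\ge1-|\mathcal B|\exp(-n\Delta^2/32).$$

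*(iii) For every certificate with $EG_j(\kappa)>0$,*
$$P(j\notin\widehat{\mathcal A})\le\frac{16\,p}{\alpha\,\pi_j(\kappa)\,\rho_j(\kappa)}\exp\{-n\rho_j(\kappa)/16\}.$$
*Under (C1), such a certificate exists exactly when $j$ violates the envelope inequality.*

If only a knockoff copy is available, set $e_{j,2}=0$; parts (i) and (ii) remain true. Part (iii) needs no marginal signal. By (4), the dimension enters its bound only through the factor $p^{r+1}$.

### 2.4 Limits of FDR Control

One might hope to find more features by requiring FDR control only under the usual assumption of conditionally independent censoring. The next theorem rules this out.

Call a procedure, possibly randomized, *valid* if its FDR is at most $\alpha$ for every law such that
$$\mathbf X\sim P_X,\qquad D\perp\!\!\!\perp Z\mid\mathbf X,\qquad P(D=\infty\mid\mathbf X)\text{ is bounded away from }0. \tag{5}$$
Under (5) the law of $Z$ given $\mathbf X$ is identified, so what follows is not a failure of identification.

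**Theorem 2 (Necessity).** *Let $p\ge2$ and let the features have continuous marginal distributions. Let $P$ be the observed-data law of a model with $D\perp\!\!\!\perp Z\mid\mathbf X$ and active set $\mathcal A$. Let $P'$ be any observed-data law with $\mathbf X\sim P_X$ under which (C1) holds and $j$ satisfies the envelope inequality. Then every valid procedure has, for every $n$,*
$$P(j\in\widehat{\mathcal A})\le(|\mathcal A|+1)\alpha+|\mathcal A|\,\mathrm{TV}(P^n,P'^{\,n}).$$

Taking $P'=P$ and using Theorem 1(iii) gives an exact criterion.

**Corollary 1.** *Fix a model as in Theorem 2 that satisfies (C1), and fix $\alpha<1/(|\mathcal A|+1)$. Valid procedures with $P(\mathcal A\subseteq\widehat{\mathcal A})\to1$ exist if and only if every active feature violates the envelope inequality. In that case α-WEDS has this property at every level, with an exponentially small failure probability.*

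### 2.5 Refined Screening with Sample Splitting

As in [11, 19], one may use $n_1$ subjects to choose a set $\mathcal S$ of $d$ features, and then run the procedure on the other $n_2$ subjects. Only features in $\mathcal S$ are tested, boxes use only coordinates in $\mathcal S$, and $d$ replaces $p$. Given the first part of the data, the bounds in Theorem 1 hold with $(n_2,d)$ in place of $(n,p)$, by the same proof. In particular, the FDR is at most $\alpha$ whether or not the first step succeeds.

In [19], knockoffs are built for $\mathbf X_{\mathcal S}$ only. For that case we treat $\mathbf X_{\mathcal S}$ as the whole feature vector and set $e_{j,2}=0$.

**Corollary 2.** *In that case, suppose $Z\perp\!\!\!\perp\mathbf X\mid\mathbf X_{\mathcal A'}$, and count selections outside $\mathcal A'$ as false. Let $\mathcal E=\{\mathcal A'\subseteq\mathcal S\}$ and $d<n_2$. Then the FDR given $\mathcal E$ is at most $\alpha$.*

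*Suppose further that $a,\sigma,L>0$ and $\gamma\in[0,1/2)$ are fixed, and that on $\mathcal E$ each $j\in\mathcal A'$ satisfies (C2) and $W_{j,1}\vee W_{j,2}\ge an_2^{-\gamma}$. Let $P(\zeta=0)\le\sigma an_2^{-\gamma}/(64+32L)$. Then, for some $b>0$ and all large $n_2$,*
$$P(\mathcal A'\subseteq\widehat{\mathcal A}\mid\mathcal E)\ge1-|\mathcal A'|\exp(-bn_2^{1-2\gamma})\qquad\text{for all }\alpha\ge\exp(-bn_2^{1-2\gamma}).$$

With $D\equiv\infty$ this is the conclusion of [19], with an exponentially small lower limit on $\alpha$ in place of $1/|\mathcal A'|$. We do not rely on the proof in [19]. That proof treats the signs of the two statistics of a null feature as independent, although a swap reverses both at once.

## 3 Examples

In these examples $C\equiv\infty$, so all censoring is dropout.

**Example 1.** Let the features be i.i.d. $N(0,1)$. Let $D$ have hazard $\exp(X_1+\dots+X_m)$, and let $T$ be exponential and independent of $(\mathbf X,D)$. No feature is prognostic, yet $X_1,\dots,X_m$ all affect the censored outcome. Any procedure with sure screening for that outcome has FDR tending to 1 for the survival time. By Theorem 1(i), α-WEDS selects nothing with probability at least $1-\alpha$.

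**Example 2.** Given $\mathbf X=\mathbf x$, let $T$ and $D$ be independent with constant hazards $\lambda(\mathbf x)$ and $c(\mathbf x)$. Then (2) holds if and only if
$$\operatorname*{ess\,sup}_{x_j}\lambda(\mathbf x)\le\operatorname*{ess\,inf}_{x_j}\{\lambda(\mathbf x)+c(\mathbf x)\}\qquad\text{for almost every }\mathbf x_{-j}. \tag{6}$$
To see this, let $k$ be the right side of (6). If (6) holds, then $f_j^*(y)\le ke^{-ky}$ and $P(Y^\circ\le t|\mathbf x)\ge1-e^{-kt}$, which gives (2). Conversely, (2) gives $\int_0^tf(y|\mathbf x')\,dy\le P(Y^\circ\le t|\mathbf x)$ for almost every pair $\mathbf x,\mathbf x'$ with the same $\mathbf x_{-j}$. Dividing by $t$ and letting $t\downarrow0$ gives (6).

The converse also applies to time-varying hazards that are finite and continuous at 0, using their values at 0. In a Cox model with nonsingular Gaussian features and positive initial baseline hazard, the left side of (6) is infinite whenever $\beta_j\ne0$. For any fixed model of this kind, α-WEDS therefore has the sure screening property for all prognostic features, however the censoring hazard depends on $\mathbf X$.

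**Example 3.** The order $\sqrt{(\log p)/n}$ in Theorem 1(ii) cannot be lowered. Take i.i.d. $N(0,1)$ features, independent knockoffs, a Gaussian kernel and no censoring. Under $P_k$, let $T\in\{1,2\}$ with $P(T=1|\mathbf X)=(1+\theta\operatorname{sign}X_k)/2$. Then $\Delta_k\ge\theta\|E[\phi(X_k)\operatorname{sign}X_k]\|/2$, a positive multiple of $\theta$.

The $\chi^2$ divergence of $p^{-1}\sum_kP_k^n$ from the law with $\theta=0$ equals $\{(1+\theta^2)^n-1\}/p$. When $\theta=0$, a valid procedure makes a selection with probability at most $\alpha$. So if $n\theta^2\le\frac12\log p$, then $P_k(k\in\widehat{\mathcal A})\le\alpha+p^{-1/4}/2$ for some $k$.

## 4 Application: The Cox Model with Gaussian Features

We now let the signal and the dimension vary with $n$. Take $C\equiv\infty$ and $\mathbf X\sim N_p(\mathbf 0,\Sigma)$ with $p\ge2$. Let $T$ have hazard $\exp(\beta^T\mathbf X)$, and let $D$ be independent of $(\mathbf X,T)$ with constant hazard $c>0$. The quantities $p,\Sigma,\beta,c$ may depend on $n$. The procedure knows $\Sigma$ and nothing else about the model. For fixed $M_0\ge1$ and $\gamma\in(0,1/2)$, assume:

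**(C3)** The eigenvalues of $\Sigma$ lie in $[1/M_0,M_0]$, and each row of $\Sigma^{-1}$ has at most $M_0$ nonzero entries.

**(C4)** $|\mathcal A|$, $\|\beta\|$ and $c$ are at most $M_0$. Also, $\min_{j\in\mathcal A}|\beta_j|\ge n^{-\gamma}$ and $\log p=o(n^{1-2\gamma})$.

Condition (C3) includes the autoregressive designs of [19]. Let $\sigma_k^2=\mathrm{Var}(X_k|\mathbf X_{-k})$ and $U_k=\{X_k-E(X_k|\mathbf X_{-k})\}/\sigma_k$.

We use the split procedure of Section 2.5, with $n_1=\lfloor n/2\rfloor$ and the full conditional laws $Q_j$. The set $\mathcal S$ consists of the $\min\{n,p\}$ features with the largest $|\sum_{i\le n_1}U_{ik}I\{Y_i^\circ\le1\}|$, together with their neighbours in the graph of $\Sigma^{-1}$.

For $j\in\mathcal A$, put
$$b_j=|\beta_j|\sigma_j,\qquad \tau_j=(\beta^T\Sigma\beta-b_j^2)^{1/2},\qquad R_j=\sqrt{2\log(nb_j^2)},$$
and define the critical censoring hazard at radius $a$ by
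$$c_j^*(a)=\max_{u^2+v^2\le a^2}2e^{\tau_jv}\sinh(b_ju).$$

**Theorem 3 (Sharp Threshold).** *Assume (C3) and (C4). Fix $\alpha,\varepsilon\in(0,1)$, and let $j\in\mathcal A$.*

*(a) If $c\le c_j^*\{(1-\varepsilon)R_j\}$, then α-WEDS has $P(j\in\widehat{\mathcal A})\to1$. If this condition holds for all $j\in\mathcal A$, then $P(\mathcal A\subseteq\widehat{\mathcal A})\to1$.*

*(b) If $c\ge c_j^*\{(1+\varepsilon)R_j\}$, then every valid procedure has $\limsup_nP(j\in\widehat{\mathcal A})\le(|\mathcal A|+1)\alpha$.*

For one active feature, $\Sigma=I$ and fixed $c$, the boundary is
$$|\beta_j|=\{1+o(1)\}\,\frac{\operatorname{arsinh}(c/2)}{\sqrt{2\log n}}.$$
It does not depend on $p$ within the range allowed by (C4). A similar logarithmic rate arises in estimating a Gaussian mean from data missing not at random [13].

If instead $|\beta_j|=n^{-\gamma}$, the critical hazard is $n^{-\gamma+o(1)}$. Thus, with a fixed amount of censoring, no valid procedure can screen polynomially small coefficients at levels below $1/(|\mathcal A|+1)$. Polynomial rates such as those of [19] require an assumption beyond conditional independence.

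## 5 Discussion

Given the feature distribution, model-free FDR control needs no assumption on censoring. The envelope inequality describes exactly what is lost in power, and conditional independence alone recovers none of it. This does not conflict with [21], where validity is required only within the Cox model.

The results have three main limitations. The law of the features, or an exact knockoff copy, must be available. The lower bounds are informative only when $\alpha<1/(|\mathcal A|+1)$. Finally, the work is theoretical: the constants in Theorem 1 are conservative, the sum over certificates is expensive, and we report no numerical study. Terms may be dropped from that sum without affecting FDR control, and Theorem 3 uses only polynomially many of them.

## Supplementary Materials

## 6 Theorems and Proofs

### 6.1 Lemmas and Proofs

**Lemma 1** (Pinelis [16, Theorem 3.5]). *Let $\xi_1,\dots,\xi_n$ be independent mean-zero elements of a separable Hilbert space with $\|\xi_i\|\le2$. Then, for $x>0$,*
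$$P\Big(\max_{k\le n}\|\xi_1+\dots+\xi_k\|\ge x\Big)\le2\exp\{-x^2/(8n)\}.$$

**Lemma 2** (Null expectations). *If $j$ is null, then $EG_j(\kappa)\le0$ for every $\kappa$, $Ee_{j,1}\le1$ and $Ee_{j,2}\le1$.*

*Proof.* Let $G^0$ be the score (3) with $\zeta$ replaced by 1 and $Y^\circ$ replaced by $Y$. Since $Y^\circ\le Y$, we have $G_j(\kappa)\le G^0$. Given $(\mathbf X_{-j},Z)$, the feature $X_j$ has law $Q_j(\cdot|\mathbf X_{-j})$. Hence
$$E(G^0|\mathbf X_{-j},Z)=\omega\Big[\sum_lI\{Z\in S_l\}-I\{Y\le t_m\}\Big]=0,$$
and $EG_j(\kappa)\le0$. Each product in $e_{j,2}$ has independent nonnegative factors with mean at most 1. Therefore $Ee_{j,2}\le1$.

For a null feature, $(X_j,\widetilde X_j,Z)$ and $(\widetilde X_j,X_j,Z)$ have the same law [4]. Thus $E(\xi_j|Z)=0$. Since $Z_i\in O_i$,
$$n\widehat\Delta_j\le\sup_{w\in\mathcal W}\sum_i\langle\xi_{ij},w(Z_i)\rangle=\max_{t,s}\Big\|\sum_i\xi_{ij}I\{Y_i\le t,\ \delta_i=s\}\Big\|.$$
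Condition on $Z_1,\dots,Z_n$, and for each $s$ order the subjects with $\delta_i=s$ by $Y_i$. The sums on the right are then partial sums of independent mean-zero vectors. Lemma 1 gives $P(\widehat\Delta_j\ge x)\le4e^{-nx^2/8}$. As $\widehat\Delta_j\ge0$,
$$E\exp(n\widehat\Delta_j^2/16)\le\int_0^\infty\min\{1,4y^{-2}\}\,dy=4.\qquad\square$$

**Lemma 3** (Extension of validity). *Let $p\ge2$, let the features have continuous marginal distributions, and let the procedure be valid. Consider laws of $(\mathbf X,Z,D)$ with $\mathbf X\sim P_X$.*

*(a) If $D\perp\!\!\!\perp Z\mid\mathbf X$, then $\mathrm{FDR}\le\alpha$.*

*(b) If $j$ is null, then $E[I\{j\in\widehat{\mathcal A}\}/(|\widehat{\mathcal A}|\vee1)]\le\alpha$, whatever the dropout mechanism.*

*Proof.* (a) Independently, with probability $\eta$, replace $D$ by $\infty$. The new law satisfies (5) and has the same active set. The law of the sample moves by at most $n\eta$ in total variation. Let $\eta\to0$.

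(b) Because $j$ is null, the law can be represented as
$$Z=g_1(\mathbf X_{-j},\Theta),\qquad D=g_2(\mathbf X,\Theta),$$
with measurable $g_1,g_2$ and with $\Theta$ uniform on $[0,1]^2$ and independent of $\mathbf X$. Fix $k\ne j$. Cut the line into $M$ intervals that are equally likely for $X_k$, and let $\ell(X_k)$ be the index of the interval containing $X_k$.

For a fixed table $(\theta_1,\dots,\theta_M)$, consider the law given by
$$Z=g_1(\mathbf X_{-j},\theta_{\ell(X_k)}),\qquad D=g_2(\mathbf X,\theta_{\ell(X_k)}).$$
Here $Z$ is a function of $\mathbf X_{-j}$. So $j$ is null and $D\perp\!\!\!\perp Z\mid\mathbf X$. By (a), the expectation in (b) is at most $\alpha$ under this law.

Now draw the table entries i.i.d. uniform. Given features for which the $n$ indices $\ell(X_{ik})$ are distinct, the sample has exactly its original conditional law. The indices fail to be distinct with probability at most $n^2/M$. The original expectation is therefore at most $\alpha+n^2/M$. Let $M\to\infty$. $\square$

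### 6.2 Proof of Proposition 1

Put
$$\Delta^0=\sup_{w\in\mathcal W}E\langle\xi_j,w(Z)\rangle=\sup_{t,s}\|E[\xi_jI\{Y\le t,\ \delta=s\}]\|.$$
Since $|\langle\xi_j,w(z)\rangle|\le2$, we have $\Delta_j\ge\Delta^0-4P(\zeta=0)$.

Suppose an $\mathcal H$-valued function $w$ has norm at most $M$ and, for each $\delta$, total variation in $y$ at most $V$. We claim that
$$|E\langle\xi_j,w(Z)\rangle|\le2(M+V)\Delta^0. \tag{7}$$
Each $w(\cdot,s)$ is a uniform limit of step functions whose values are values of $w(\cdot,s)$ taken in order. These step functions obey the same two bounds. Summation by parts writes such a function as its value at $\infty$ plus increments multiplied by $I\{y\le t\}$ or $I\{y<t\}$. The increments have total norm at most $V$. By dominated convergence, $\Delta^0$ also bounds $\|E[\xi_jI\{Y<t,\delta=s\}]\|$. Summing over $s=0,1$ proves (7).

Take $w=E[\phi(X_j)+\phi(\widetilde X_j)|Z]$. Then $E\langle\xi_j,w\rangle=h_2-\tilde h_2$, so $|h_2-\tilde h_2|\le(4+4L)\Delta^0$. Conditioning on $\delta$ instead gives $|h_1-\tilde h_1|\le4\Delta^0$.

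By Jensen's inequality, $1-h_0\ge1-h_1\ge\sigma$, and $q=(1-\tilde h_2)/(1-\tilde h_1)$ lies in $[0,1]$. Direct calculation gives
$$W_{j,2}=\frac{(h_2-\tilde h_2)-q(h_1-\tilde h_1)}{1-h_1}.$$
Hence $|W_{j,1}|\le4\Delta^0/\sigma$ and $|W_{j,2}|\le(8+4L)\Delta^0/\sigma$. $\square$

### 6.3 Proof of Proposition 2

**(a) implies (b).** By Fubini's theorem, $\mu_{\mathbf x}=\{f_j^*(\cdot|\mathbf x_{-j})-f(\cdot|\mathbf x)\}\nu$ is a nonnegative measure for almost every $\mathbf x$. Let $H_{\mathbf x}(t)=P(\zeta=0,D\le t|\mathbf x)$ and $q(\mathbf x)=P(\zeta=0|\mathbf x)$. Subtracting $\int_{\{y\le t\}}f\,d\nu$ from both sides of (2) gives
$$\mu_{\mathbf x}\{y\le t\}\le H_{\mathbf x}(t)\qquad\text{for all }t<\infty. \tag{8}$$

Given $\mathbf X=\mathbf x$, we build a completion as follows. With probability $1-q(\mathbf x)$, draw $Z$ from its observed law given $\zeta=1$ and $\mathbf X=\mathbf x$, and set $D=\infty$. Otherwise draw $\Theta$ uniformly from $(0,q(\mathbf x))$ and set
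$$D=\inf\{t:H_{\mathbf x}(t)\ge\Theta\},\qquad Y=\inf\{t:\mu_{\mathbf x}\{y\le t\}\ge\Theta\},$$
with $\inf\emptyset=\infty$. If $Y<\infty$, draw $\delta$ from its conditional law given $y=Y$ under $\mu_{\mathbf x}$. If $Y=\infty$, set $\delta=1$.

In the second case $D<\infty$, and (8) gives $D\le Y$. So the observed-data law is reproduced. On finite times, $Z$ has conditional law $f\nu+\mu_{\mathbf x}=f_j^*\nu$. Its remaining mass is at the single point $(\infty,1)$. This law does not involve $x_j$, so $j$ is null.

**(b) implies (c).** The mean of $G_j(\kappa)$ depends only on the observed-data law. Apply Lemma 2 to the completion.

**(c) implies (a).** We use the following fact twice. If a bounded function has a nonpositive integral, under a probability measure on Euclidean space, over every half-open rational box, then it is nonpositive almost everywhere. This holds because finite disjoint unions of such boxes approximate every Borel set in measure.

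Write $F(S|\mathbf x)=\int_Sf(z|\mathbf x)\nu(dz)$. First vary the box $B$. For almost every $\mathbf x_{-j}$, and simultaneously for all rational times and all rational intervals of positive $Q_j$-mass, we obtain
$$\sum_{l=1}^{2m}E\{F(S_l|\mathbf X)\mid X_j\in J_l,\ \mathbf x_{-j}\}\le P(Y^\circ\le t_m\mid X_j\in J_0,\ \mathbf x_{-j}).$$
Next vary the intervals. By the same fact, the supremum of the interval averages of a bounded function is its essential supremum, and likewise for the infimum. Thus
$$\sum_{l=1}^{2m}\operatorname*{ess\,sup}_{x_j}F(S_l|\mathbf x)\le\operatorname*{ess\,inf}_{x_j}P(Y^\circ\le t_m|\mathbf x). \tag{9}$$

We may take $\nu$ finite, since passing to an equivalent measure does not change (2). Fix such an $\mathbf x_{-j}$ and a rational $t>0$. Cut $[0,t]$ into $2^k$ equal parts. Let $f_k(\cdot|\mathbf x)$ be the $\nu$-average of $f(\cdot|\mathbf x)$ over each resulting cell, and let $f_k^*$ be its essential supremum over $x_j$. The left side of (9) is then $\int_{\{y\le t\}}f_k^*\,d\nu$.

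By martingale convergence, $f_k(\cdot|\mathbf x)\to f(\cdot|\mathbf x)$ $\nu$-almost everywhere on $\{y\le t\}$. For almost every $x_j$ we also have $f_k\le f_k^*$ for all $k$. Fubini's theorem therefore gives $f_j^*\le\liminf_kf_k^*$ $\nu$-almost everywhere on $\{y\le t\}$. Fatou's lemma and (9) yield (2) for rational $t>0$, and right-continuity extends it to all $t$. $\square$

### 6.4 Proof of Theorem 1 and Corollary 2

**(i)** This is the e-BH argument of [20]. Maximality of $\hat k$ gives $|\widehat{\mathcal A}|=\hat k$ whenever a selection is made. Hence
$$I\{j\in\widehat{\mathcal A}\}/(|\widehat{\mathcal A}|\vee1)\le\alpha e_j/p.$$
Sum over the null features and apply Lemma 2.

**(ii)** Fix $j\in\mathcal B$, and take $w\in\mathcal W$ whose population objective $m_w$ exceeds $\Delta/2$. The summands of its sample objective are i.i.d. in $[-2,2]$. Hoeffding's inequality [8] gives
$$P(\widehat\Delta_j<\Delta/2)\le\exp\{-n(m_w-\Delta/2)^2/8\}.$$
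Letting $m_w\to\Delta_j\ge\Delta$ bounds this probability by $\exp(-n\Delta^2/32)$.

If $\widehat\Delta_j\ge\Delta/2$ for all $j\in\mathcal B$, then each of these features has
$$e_j\ge\tfrac18\exp(n\Delta^2/64)\ge p/(\alpha|\mathcal B|).$$
In that case $\hat k\ge|\mathcal B|$ and $\mathcal B\subseteq\widehat{\mathcal A}$. A union bound finishes the proof.

**(iii)** Write $G=G_j(\kappa)$, $\mu=EG$, $v=E|G|$ and $\rho=\mu^2/v$. Then $0<\mu\le v\le1$ and $EG^2\le v$. Choose $\eta=2^{-k}$ with $\mu/(8v)<\eta\le\mu/(4v)$. Note that $\eta\ge\rho/8$.

For $|x|\le1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. Therefore
$$E(1+\eta G)^{-1}\le1-\eta\mu+2\eta^2v\le1-\eta\mu/2\le e^{-\rho/16}.$$
If $j\notin\widehat{\mathcal A}$, then $e_j<p/\alpha$, and so $\prod_i(1+\eta G_i)<2p/\{\alpha\pi_j(\kappa)\eta\}$. Markov's inequality for the reciprocal of this product gives the stated bound. The last claim is Proposition 2. $\square$

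**Corollary 2.** Condition on the first part of the data. On $\mathcal E$, each $j\in\mathcal S\setminus\mathcal A'$ satisfies $Z\perp\!\!\!\perp X_j\mid\mathbf X_{\mathcal S\setminus\{j\}}$. Part (i), applied to $\mathbf X_{\mathcal S}$, gives the FDR bound.

Proposition 1 gives $\Delta_j\ge a'n_2^{-\gamma}$ for $j\in\mathcal A'$, where $a'=\sigma a/(16+8L)$. Put $b=a'^2/128$. Once $\log(8n_2)\le bn_2^{1-2\gamma}$, the condition of part (ii) holds for every $\alpha\ge\exp(-bn_2^{1-2\gamma})$. $\square$

### 6.5 Proof of Theorem 2

Let $\psi=I\{j\in\widehat{\mathcal A}\}/(|\widehat{\mathcal A}|\vee1)$. By Proposition 2, $P'$ has a completion in which $j$ is null. Lemma 3(b) gives $E_{P'}\psi\le\alpha$. Since $0\le\psi\le1$,
$$E_P\psi\le\alpha+\mathrm{TV}(P^n,P'^{\,n}).$$
From $|\widehat{\mathcal A}|\le|\mathcal A|+|\widehat{\mathcal A}\setminus\mathcal A|$ we get
$$I\{j\in\widehat{\mathcal A}\}\le|\mathcal A|\,\psi+\frac{|\widehat{\mathcal A}\setminus\mathcal A|}{|\widehat{\mathcal A}|\vee1}.$$
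Take expectations under $P$, and apply Lemma 3(a) to the last term. $\square$

If $\delta\equiv1$ under $P$ and $P'$, then $\delta\equiv1$ in every law constructed above. Validity is then needed only for models with $C\equiv\infty$.

The completion may have $D=Y$ or $Y=\infty$. Neither matters when exit times are finite and dropout times have conditional densities. In that case, replace $D$ by $(1-\eta)D$, and replace $Z$ by $(1/\eta,1)$ when $Y>1/\eta$. Feature $j$ stays null, and the change in the observed-data law tends to 0 in total variation as $\eta\to0$.

### 6.6 Proof of Theorem 3

We drop the subscript $j$ from $b_j,\tau_j,R_j,U_j$, and assume $\beta_j>0$ by symmetry. Put $N=nb^2=e^{R^2/2}$. Since $\sigma_j^2\in[1/M_0,M_0]$, we have $N\ge n^{1-2\gamma}/M_0$ and $R=O(\sqrt{\log n})$. Both $b$ and $\tau$ are bounded. Constants implied by $\gtrsim$ depend only on $M_0$.

Write
$$\beta^T\mathbf X=bU+\tau V,\qquad\text{where }\tau V=E(\beta^T\mathbf X|\mathbf X_{-j}).$$
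Then $U\sim N(0,1)$ is independent of $\mathbf X_{-j}$. If $\tau>0$, then $V\sim N(0,1)$. If $\tau=0$, set $V=0$.

**Proof of (a).**

*Step 1: the preliminary screen.* Let $\lambda=\exp(\beta^T\mathbf X)$. Gaussian integration by parts gives
$$E[U_kI\{Y^\circ\le1\}]=E[U_k(1-e^{-c-\lambda})]=\beta_k\sigma_kE(\lambda e^{-c-\lambda}).$$
This is zero for null $k$. For active $k$ its absolute value is $\gtrsim n^{-\gamma}$, because $c$ and $\beta^T\Sigma\beta$ are bounded.

The summands are uniformly sub-Gaussian. Hence all $p$ sample means are within $O_P(\sqrt{(\log p)/n})=o_P(n^{-\gamma})$ of their expectations. With probability tending to one, $\mathcal S$ therefore contains $\mathcal A$ and its neighbours. We work on this event, and note that $d=O(n)$.

*Step 2: a certificate.* Let $u_*,v_*\ge0$ attain $c_j^*\{(1-\varepsilon)R\}$, with $v_*=0$ if $\tau=0$. Let $\mathcal J\subseteq\mathcal S$ consist of the active features and the neighbours of $j$, with $j$ itself removed. Its size is bounded. Both $V$ and $\mu_j(\mathbf X_{\mathcal J})=E(X_j|\mathbf X_{-j})$ are linear in $\mathbf X_{\mathcal J}$.

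Put $\mathbf x^*=(v_*+1)\mathrm{Cov}(\mathbf X_{\mathcal J},V)$. If $\tau>0$, this point has $V=v_*+1$ and Mahalanobis norm $v_*+1$. If $\tau=0$, it is the origin.

Take a box $B$ in the coordinates $\mathcal J$, with sides $\gtrsim1$, lying within Mahalanobis distance $1/(4M_0)$ of $\mathbf x^*$. If $\mathcal J$ is empty, $B$ is the whole space. On $B$,
$$V\in[v_*,v_*+2],\qquad|\mu_j-\mu_j(\mathbf x^*)|\le\sigma_j/4.$$
Moreover, $P(\mathbf X_{-j}\in B)\gtrsim e^{-(v_*+2)^2/2}$.

Next take intervals of length at least $\sigma_j/4$ with
$$J_\pm\subseteq\mu_j(\mathbf x^*)\pm\sigma_j\,[u_*+5/4,\ u_*+7/4].$$
On $B$, the event $X_j\in J_\pm$ implies $\pm U\in[u_*+1,u_*+2]$. Also $Q_j(J_\pm|\mathbf x_{-j})\gtrsim e^{-(u_*+2)^2/2}$ there.

Finally, put
$$\bar\lambda=e^{\tau(v_*+2)+b(u_*+1)},\qquad t_0=\frac1{2(R+1)\bar\lambda},$$
and take $t\in[t_0/2,t_0]$. Let $\kappa$ have box $B$, the single time $t$, and intervals $J_1=J_2=J_+$ and $J_0=J_-$.

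All endpoints are $O(R)$, and $t_0=e^{-O(R)}$. For large $n$ they can therefore be chosen on the grid with $M=n$. By (4), with $d$ in place of $p$, we have $\log\{1/\pi_j(\kappa)\}=O(\log n)$. The bounds above also give
$$E\omega\gtrsim\exp[-\{(1-\varepsilon)R+3\}^2/2]=N^{-(1-\varepsilon)^2-o(1)}. \tag{10}$$

*Step 3: the mean score.* Fix $\mathbf x_{-j}\in B$, with $V=v$. Put
$$\lambda_\pm=e^{\tau v\pm b(u_*+1)},\qquad\Lambda=\lambda_+-\lambda_-.$$
The hypothesis and the convexity of $\sinh$ on $[0,\infty)$ give
$$c\le2e^{\tau v_*}\sinh(bu_*)\le\frac{u_*}{u_*+1}\,\Lambda .$$
Hence $g=\Lambda-c$ satisfies $g\ge\Lambda/(R+1)$. In particular, $\lambda_-+c\le\lambda_+$.

The event hazard is at least $\lambda_+$ on $J_+$ and at most $\lambda_-$ on $J_-$. The probability of an observed event by time $t$ increases with this hazard, and so does the probability of exit by time $t$. The conditional mean of the bracket in (3) is therefore at least
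$$\int_0^t\big\{\lambda_+e^{-(\lambda_++c)y}-(\lambda_-+c)e^{-(\lambda_-+c)y}\big\}dy\ \ge\ \int_0^te^{-(\lambda_-+c)y}\,(g-\lambda_+\Lambda y)\,dy,$$
where we used $e^{-\Lambda y}\ge1-\Lambda y$.

For $y\le t_0$ we have $\lambda_+\Lambda y\le g/2$ and $(\lambda_-+c)y\le1/2$. The last integral is thus at least
$$\frac{gt}4\ge\frac{\Lambda}{16(R+1)^2\bar\lambda}\ge\frac{e^{-2\tau}(1-e^{-2b})}{16(R+1)^2}\gtrsim\frac b{R^2}.$$

*Step 4: conclusion.* Step 3 gives $EG_j(\kappa)\gtrsim bR^{-2}E\omega$. Since $J_1=J_2$, we also have $E|G_j(\kappa)|\le2E\omega$. By (10),
$$n\rho_j(\kappa)\gtrsim NR^{-4}E\omega\ge N^{2\varepsilon-\varepsilon^2-o(1)},$$
which is at least a positive power of $n$. The prefactor in Theorem 1(iii) is $\exp\{O(\log n)\}$, and $n_2\ge n/2$. Hence $P(j\notin\widehat{\mathcal A})\to0$. A union bound over the bounded set $\mathcal A$ gives the second claim.

**Proof of (b).** Put $a=(1+\varepsilon)R$. Let $\bar U$ be $U$ truncated to the interval with endpoints $\pm\sqrt{(a^2-V^2)_+}$. Define $P'$ by changing the event hazard to
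$$\lambda'=\exp(b\bar U+\tau V),$$
leaving the laws of $\mathbf X$ and $D$ unchanged.

Fix $\mathbf x_{-j}$. If $|V|>a$, then $\lambda'$ does not depend on $x_j$. Otherwise its range over $x_j$ has length
$$2e^{\tau V}\sinh\big(b\sqrt{a^2-V^2}\big)\le c_j^*(a)\le c .$$
So (6) holds, and $j$ satisfies the envelope inequality under $P'$.

Exponential laws with rates $\lambda$ and $\lambda'$ have Hellinger affinity
$$1/\cosh\{\tfrac12\log(\lambda/\lambda')\}\ge1-\tfrac18\log^2(\lambda/\lambda').$$
Also $|\log(\lambda/\lambda')|\le b|U|\,I\{U^2+V^2>a^2\}$. The affinity $A$ between the two laws of $(\mathbf X,T,D)$ therefore satisfies
$$1-A\le\frac{b^2}8E[U^2I\{U^2+V^2>a^2\}]\le\frac{b^2}{16}(a^2+2)e^{-a^2/2}.$$
The last step is an equality when $V\sim N(0,1)$, and the expectation is smaller when $V=0$.

Passing to the observed data cannot increase total variation. Consequently,
$$\mathrm{TV}(P^n,P'^{\,n})^2\le1-A^{2n}\le2n(1-A)\le\frac{a^2+2}8\,N^{1-(1+\varepsilon)^2}\to0 .$$
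Since $|\mathcal A|$ is bounded, Theorem 2 completes the proof. $\square$

## References

[1] D. W. K. Andrews and X. Shi. Inference based on conditional moment inequalities. *Econometrica*, 81(2):609–666, 2013.

[2] A. N. Angelopoulos, R. F. Barber, and S. Bates. Theoretical foundations of conformal prediction. arXiv:2411.11824, 2024.

[3] R. F. Barber and E. J. Candès. Controlling the false discovery rate via knockoffs. *The Annals of Statistics*, 43(5):2055–2085, 2015.

[4] E. Candès, Y. Fan, L. Janson, and J. Lv. Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society: Series B*, 80(3):551–577, 2018.

[5] E. Candès, L. Lei, and Z. Ren. Conformalized survival analysis. *Journal of the Royal Statistical Society: Series B*, 85(1):24–45, 2023.

[6] C. Cheng, R. Li, and Y. Ke. Model-free and distributionally robust feature screening with false discovery control for high-dimensional heterogeneous data. arXiv:2609.23635, 2026.

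[7] P. Grünwald, A. Henzi, and T. Lardy. Anytime-valid tests of conditional independence under model-X. *Journal of the American Statistical Association*, 119(546):1554–1565, 2024.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[9] T. Kitagawa. Testing for instrument independence in the selection model. Working paper, Brown University, 2008.

[10] D. Li, J. Yu, and H. Zhao. CoxKnockoff: Controlled feature selection for the Cox model using knockoffs. *Stat*, 12(1):e607, 2023.

[11] W. Liu, Y. Ke, J. Liu, and R. Li. Model-free feature screening and FDR control with knockoff features. *Journal of the American Statistical Association*, 117(537):428–443, 2022.

[12] Y. Luo, W. Fithian, and L. Lei. Improving knockoffs with conditional calibration. arXiv:2208.09542, 2022.

[13] T. Ma, K. A. Verchand, T. B. Berrett, T. Wang, and R. J. Samworth. Estimation beyond missing (completely) at random. arXiv:2410.10704, 2024.

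[14] J. Pearl. On the testability of causal models with latent and instrumental variables. In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, pages 435–443, 1995.

[15] A. V. Peterson. Bounds for a joint distribution function with fixed sub-distribution functions: Application to competing risks. *Proceedings of the National Academy of Sciences*, 73(1):11–13, 1976.

[16] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *The Annals of Probability*, 22(4):1679–1706, 1994.

[17] S. Shaer, G. Maman, and Y. Romano. Model-X sequential testing for conditional independence via testing by betting. In *International Conference on Artificial Intelligence and Statistics*, 2023.

[18] R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *The Annals of Statistics*, 48(3):1514–1538, 2020.

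[19] A. F. Urmi, C. Ke, and D. Bandyopadhyay. α-KIDS: A novel feature evaluation in the ultrahigh-dimensional right-censored setting, with application to head and neck cancer. Preprint, August 2024.

[20] R. Wang and A. Ramdas. False discovery rate control with e-values. *Journal of the Royal Statistical Society: Series B*, 84(3):822–852, 2022.

[21] J. Zhang, C. Li, and H. Weng. Multilayer false discovery rate control for the Cox model via data-splitting-based e-values. arXiv:2612.43257.
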